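# Optimal remainder rates in the asymptotic representation of the importance-sampling estimator of value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance-sampling (IS) estimator of value-at-risk (VaR) is a sample mean plus a remainder, for which the known bound is $n^{-3/4}$ up to logarithms. We determine how small the choice of sampling distribution can make this remainder. We assume i.i.d. sampling from a distribution that does not change with $n$, a smooth positive target density near the VaR, and a leading term with finite variance. An integral test shows that the rate $n^{-1}(\log n)^{1/2}(\log\log n)^{\gamma}$ is attainable in probability exactly when $\gamma>1/2$, and almost surely exactly when $\gamma>3/2$. One distribution can beat $n^{-3/4}$ on any prescribed Lebesgue null set of levels, but on no other set. For $3/4<\rho<1$, the levels at which it attains $n^{-\rho}$ have dimension at most $4(1-\rho)$, and this bound is sharp. When the target density can be evaluated, an adaptive scheme that knows only an interval containing the VaR attains $n^{-1}$ in probability, which no fixed distribution in our class does.

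*Keywords:* Value-at-risk; Importance sampling; Bahadur representation; Lower bound; Integral test

## 1. Introduction

Value-at-risk (VaR) and conditional value-at-risk (CVaR) summarize the tail of a portfolio's distribution by a quantile and by the average beyond it. Ordinary simulation seldom visits that tail, so both are commonly estimated by importance sampling (IS).

Sun and Hong [16] represented each IS estimator as a sample mean plus a remainder. When the likelihood ratio is bounded on the tail, their almost sure bounds are $n^{-3/4}(\log n)^{3/4}$ for VaR and $n^{-1}\log n$ for CVaR. Under a moment condition they obtained slower rates. The exponent $3/4$ goes back to Bahadur [1]. For ordinary sampling, Kiefer [11] showed that the exact order is $n^{-3/4}$ in probability and $n^{-3/4}(\log\log n)^{3/4}$ almost surely.

With IS, however, the sampling distribution is ours to choose. Can that choice close the gap between the VaR and CVaR remainders? We answer this question for a smooth positive density and a leading term of finite variance. The estimator and its representation remain those of [16].

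For a fixed sampling distribution, the gap can be reduced to a logarithmic factor but cannot be closed. A single integral test identifies the attainable rates, both in probability and almost surely. They are reached within the assumptions of [16], at an arbitrarily small cost in asymptotic variance, by distributions that depend on the VaR. The matching lower bounds allow singular sampling distributions and weights that are not functions of the output. We then characterize the sets of levels at which one distribution can attain a given rate. In particular, every fixed distribution fails to beat $n^{-3/4}$ at almost every level. Finally, an adaptive scheme closes the gap in probability without being given the VaR. All our constructions require sampling near a chosen output value with computable weights. They mark the limits of the representation and are not black-box algorithms.

Several earlier results are related. Glynn [6] proved asymptotic normality of IS quantile estimators. Hall [7] obtained representations and exact rates for importance resampling in the bootstrap. Chu and Nakayama [3] proved an $o_p(n^{-1/2})$ remainder for a broad class of variance reduction methods. Adaptive IS for quantiles was studied by Egloff and Leippold [4] and by He et al. [9], who showed that adaptation can lower the worst-case asymptotic variance. Kohler et al. [12] reached a total error of order $n^{-1}(\log n)^{3/2}$ using a surrogate model and a sampling distribution that changes with $n$. Their gain comes from shrinking the leading term, which here keeps its order $n^{-1/2}$. We know of no earlier work that minimizes the remainder over sampling distributions.

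Section 2 gives the setting. Section 3 treats one level, many levels and adaptive sampling, in that order. The longer proofs are in the Appendix.

## 2. Importance-sampling schemes and the remainder

Let $F$ denote both the target distribution of the output and its c.d.f.

**Assumption 1.** On a bounded open interval $J$, $F$ has a continuously differentiable density $f$, and $f$, $1/f$ and $|f'|$ are bounded on $J$.

The density assumption of [16] implies this on a small interval around the VaR. Each $v\in J$ is the VaR at level $\alpha=F(v)\in(0,1)$, so we index levels by $v$. We write $\bar f=\sup_J f$.

A *scheme* is the law of a pair $(L,W)$ with $W\ge0$ and
$$\mathrm E[W I\{L\in B\}]=F(B)\quad\text{for all Borel sets }B. \tag{1}$$
Throughout, $\Pr$ and $\mathrm E$ refer to the sampling law, and $G$ is the distribution of $L$ under it. In [16], $W=\mathcal L(L)$ with $\mathcal L=dF/dG$. Eq. (1) also covers a change of measure on the inputs of a simulation model.

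Except in Section 3.3, the observations $(L_i,W_i)$, $i\ge1$, are i.i.d. from one scheme. Let
$$F_n(x)=\frac1n\sum_{i=1}^nW_iI\{L_i\le x\},\qquad v_n=\inf\{x:F_n(x)\ge\alpha\},$$
with $\inf\emptyset=\infty$. The remainder $A_n$ is defined by
$$v_n=v+D_n+A_n,\qquad D_n=\frac{\alpha-F_n(v)}{f(v)}. \tag{2}$$

**Assumption 2.** $\mathrm E[W^2I\{L\le v\}]<\infty$.

This says only that $D_n$ has finite variance. It is weaker than the likelihood-ratio assumption of [16] and does not restrict the weights to the right of $v$. Let $\sigma^2=\mathrm{Var}[WI\{L\le v\}]$. Then $\sigma>0$, because this variable has mean $\alpha$ and, by Eq. (1), vanishes with positive probability.

We describe rates by a *gauge*. This is a function $w:(0,\infty)\to(0,\infty)$ such that $w(h)$ is nondecreasing, $w(h)/h$ is nonincreasing, and $w(0+)=0$. We set $w(0)=0$ and
$$\varphi(h)=h^{3/2}w(h)^{1/2},\qquad \lambda_n=(n^{-1}\log\log n)^{1/2}.$$
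Thus $\varphi(n^{-1/2})$ and $\varphi(\lambda_n)$ are Kiefer's two rates, each multiplied by a factor that tends to zero. The definition gives
$$\varphi(Kh)\le K^2\varphi(h)\ \ (K\ge1),\qquad h^2=O(\varphi(h))\ \text{ and }\ \varphi(h)=o(h^{3/2})\ \ (h\to0). \tag{3}$$
By $Y_n=O_{a.s.}(r_n)$ we mean that $\limsup|Y_n|/r_n<\infty$ w.p.1.

## 3. Optimal rates for the remainder

The remainder is controlled by
$$\Delta_n(h)=\sup_{|t|\le h}|F_n(v+t)-F_n(v)-f(v)t|.$$
Indeed, $F_n$ is nondecreasing, and for $|t|\le h$ the difference $F_n(v+t)-\alpha$ is within $\Delta_n(h)$ of $f(v)(t-D_n)$. Hence
$$|A_n|\le\frac{\Delta_n(h)}{f(v)}\quad\text{whenever }|D_n|\le \frac h2\text{ and }\Delta_n(h)<\frac{f(v)h}2. \tag{4}$$

The first lemma shows that small weights near $v$ give a small remainder. All three lemmas of this section are proved in the Appendix.

**Lemma 1.** *Let $w$ be a gauge, and let Assumptions 1 and 2 hold at $v\in J$. Suppose that, for some $C_0,h_0>0$, $W\le C_0w(|L-v|)$ a.s. on $\{|L-v|\le h_0\}$. Then, for every $K\ge1$,*
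$$\Delta_n(Kn^{-1/2})=O_p(\varphi(n^{-1/2})),\qquad \Delta_n(K\lambda_n)=O_{a.s.}(\varphi(\lambda_n)).$$
*Moreover, $A_n=O_p(\varphi(n^{-1/2}))$ and $A_n=O_{a.s.}(\varphi(\lambda_n))$.*

We obtain such weights from a mixture, in the manner of Hesterberg's defensive sampling [10]. Take any IS distribution $G_0$ with likelihood ratio $\mathcal L_0$, a number $\eta\in(0,1)$, and a function $\psi\ge0$ with $\int\psi\,dF=1$. Define
$$G(dx)=(1-\eta)G_0(dx)+\eta\psi(x)F(dx). \tag{5}$$
Its likelihood ratio satisfies
$$\mathcal L=\frac{\mathcal L_0}{1-\eta+\eta\psi\mathcal L_0}\le\min\Big\{\frac{\mathcal L_0}{1-\eta},\frac1{\eta\psi}\Big\}. \tag{6}$$
By the first bound, $G$ satisfies the assumptions of [16] whenever $G_0$ does. The second moments $\int I\{x\le v\}\mathcal L\,dF$ and $\int[(v-x)^+]^2\mathcal L\,dF$, which determine the asymptotic variances for VaR and CVaR, grow by at most the factor $1/(1-\eta)$. The choice $G_0=F$ gives a bounded likelihood ratio.

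### 3.1. The remainder at one level

The next lemma is a converse to Lemma 1. A small remainder at sample size $n$ forces $G$ to put mass at distance of order $n^{-1/2}$ from $v$.

**Lemma 2.** *Let Assumptions 1 and 2 hold at $v\in J$. There are $\kappa,\zeta\in(0,1)$, depending only on the scheme and $v$, with the following property. If $0<a_n=o(n^{-1/2})$ and $\Pr\{|A_n|>a_n\}\le\zeta$ for all large $n$, then*
$$G\big((v+\kappa n^{-1/2},\,v+4n^{-1/2}]\big)\ge\frac{\zeta}{(na_n)^2}\quad\text{for all large }n.$$

A fixed $G$ must divide one unit of mass among all these distances. The same constraint gives an almost sure lower bound.

**Lemma 3.** *Let Assumptions 1 and 2 hold at $v\in J$, and let $w$ be a gauge with $\int_0^1dh/w(h)=\infty$. Then $\limsup_n|A_n|/\varphi(\lambda_n)=\infty$ w.p.1.*

**Theorem 1.** *Let Assumption 1 hold, let $v\in J$, and let $w$ be a gauge. The following are equivalent.*

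*(a) $\int_0^1dh/w(h)<\infty$.*

*(b) Some scheme satisfying Assumption 2 has $A_n=O_p(\varphi(n^{-1/2}))$.*

*(c) Some scheme satisfying Assumption 2 has $A_n=O_{a.s.}(\varphi(\lambda_n))$.*

*Under (a), a mixture (5) attains both rates, for any $\eta\in(0,1)$ and any $G_0$ satisfying Assumption 2.*

**Proof.** Under (a), we may take $\psi(x)$ proportional to $I\{x\in J\}/w(|x-v|)$. Then Eq. (6) and Lemma 1 give (b), (c) and the last assertion. Lemma 3 shows that (c) implies (a).

Assume (b), and apply Lemma 2 with $a_n=M\varphi(n^{-1/2})$ for a large $M$. For $h=n^{-1/2}$ and $n$ large,
$$G((v+\kappa h,v+4h])\ge\frac{\zeta}{M^2}\,\frac h{w(h)}. \tag{7}$$
Along $n=4^k$ these intervals have bounded overlap. Hence $\sum_k2^{-k}/w(2^{-k})<\infty$, which gives (a). □

**Corollary 1.** *Let Assumption 1 hold, let $v\in J$, and put $r_n=n^{-1}(\log n)^{1/2}(\log\log n)^\gamma$. Among schemes satisfying Assumption 2, $A_n=O_p(r_n)$ is attainable if and only if $\gamma>1/2$, and $A_n=O_{a.s.}(r_n)$ is attainable if and only if $\gamma>3/2$. In particular, none has $A_n=O_p(n^{-1})$.*

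**Proof.** For real $b$, let $w(h)=h\log(1/h)(\log\log(1/h))^{2b}$ for small $h$, extended by a constant. This is a gauge, and (a) holds exactly when $b>1/2$. The rate $\varphi(n^{-1/2})$ has the order of $r_n$ with $\gamma=b$, and $\varphi(\lambda_n)$ has the order of $r_n$ with $\gamma=b+1$. □

**Remark 1.** The asymptotic variance of $v_n$ contains the factor $f(v)^{-2}$. Under the conditions of Lemma 1,
$$\sqrt n\,[F_n(v_n+n^{-1/2})-F_n(v_n)]=f(v)+O_p(\sqrt n\,\varphi(n^{-1/2})).$$
With the schemes of Corollary 1, this factor is therefore estimated at the rate $n^{-1/2}$, up to logarithms. For comparison, the bootstrap variance estimator has relative error of order $n^{-1/4}$ under the regularity conditions of Liu and Yang [15].

### 3.2. The remainder at many levels

One sample is often used for several levels. We now ask at how many of them a single scheme can have a small remainder. Call a nonempty compact set $Q\subset\bar J$ *$w$-thin* if
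$$\int_J\frac{dx}{w(\operatorname{dist}(x,Q))}<\infty,$$
where $1/0=\infty$. For a single point this is condition (a) of Theorem 1. For $w(h)=h^{1-s}$ with $0<s<1$, it says that $Q$ is Lebesgue null and that the lengths $\ell_i$ of its bounded gaps satisfy $\sum_i\ell_i^s<\infty$. Such sums were related to dimension by Besicovitch and Taylor [2].

**Theorem 2.** *Let Assumption 1 hold, let $V\subset J$ be nonempty, and let $w$ be a gauge. There is a scheme that satisfies Assumption 2 and $A_n=O_p(\varphi(n^{-1/2}))$ at each $v\in V$ if and only if $V$ is covered by countably many $w$-thin sets. In that case, a mixture (5) with $G_0=F$ attains this rate, and also $A_n=O_{a.s.}(\varphi(\lambda_n))$, at each $v\in V$.*

The implied constants may depend on $v$.

**Proof.** Suppose that $w$-thin sets $Q_j$ cover $V$. Choose $\pi_j>0$ so that
$$\psi(x)=\sum_j\frac{\pi_jI\{x\in J\}}{w(\operatorname{dist}(x,Q_j))} \tag{8}$$
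has $F$-integral one. For $v\in Q_j$ and $x\in J$ we have $\psi(x)\ge\pi_j/w(|x-v|)$. Eq. (6) and Lemma 1 give both rates.

Conversely, take a scheme with the stated property. For integers $j\ge2$, let
$$Q_j=\Big\{u\in\bar J:\ G([u+h/j,u+h])\ge\frac h{j\,w(h)}\ \text{ for all }0<h\le1/j\Big\}.$$
The mass of a closed interval is upper semicontinuous under translation, so $Q_j$ is compact.

Let $v\in V$. For small $h$, choose $n$ with $h/8\le n^{-1/2}\le h/4$. Applying Eq. (7) at this $n$ gives
$$G([v+\kappa h/8,v+h])\ge\frac{\zeta h}{8M^2w(h)}.$$
Hence $v\in Q_j$ for some $j$.

It remains to show that each nonempty $Q_j$ is $w$-thin. At $u\in Q_j$ we have $G((u,u+h])/h\to\infty$ as $h\to0$. A monotone function has a finite derivative almost everywhere, so $Q_j$ is Lebesgue null. Next, for $u\in Q_j$ and $\ell>0$,
$$\begin{aligned}\int_0^\ell\frac{dh}{w(h)}&\le j\int_0^{\min\{\ell,1/j\}}G([u+h/j,u+h])\frac{dh}h+\frac\ell{w(1/j)}\\&\le(j\log j)\,G((u,u+\ell))+\frac\ell{w(1/j)}.\end{aligned} \tag{9}$$
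The second inequality follows from Fubini's theorem, since the point $u+y$ is counted only when $y\le h\le jy$.

A bounded gap $(u,u+\ell)$ of $Q_j$ contributes $2\int_0^{\ell/2}dh/w(h)$ to the integral that defines thinness. The gaps are disjoint, so Eq. (9) makes these contributions summable. The two outer components contribute at most $2\int_0^{|J|}dh/w(h)$, which is also finite by Eq. (9). □

For example, each attainable rate in Corollary 1 is attained by one scheme at all rational levels $\alpha\in F(J)$. For power rates, the theorem gives an exact relation between the rate and the size of the set of levels.

**Corollary 2.** *Let Assumption 1 hold. For a scheme and $\rho\in(3/4,1)$, let $V_\rho$ be the set of $v\in J$ at which Assumption 2 holds and $A_n=O_p(n^{-\rho})$. Its Hausdorff and packing dimensions satisfy*
$$\dim_HV_\rho\le\dim_PV_\rho\le4(1-\rho).$$
*There is one scheme with a bounded likelihood ratio for which both inequalities are equalities for every $\rho\in(3/4,1)$.*

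**Proof.** We use standard facts about dimension from [5, Chapters 2–4]. Put $s=4(1-\rho)$ and $w(h)=h^{1-s}$, so that $\varphi(n^{-1/2})=n^{-\rho}$.

If $Q$ is $w$-thin, Markov's inequality shows that its $h$-neighborhood in $J$ has length $O(h^{1-s})$. Hence its upper box dimension is at most $s$. Packing dimension is countably stable and lies between the Hausdorff and upper box dimensions. Theorem 2 now gives the inequalities.

For $s'\in(0,1)$, let $Q(s')$ be the two-piece self-similar Cantor set on $\bar J$ with ratio $2^{-1/s'}$. It has Hausdorff dimension $s'$, and its $k$th generation has $2^k$ gaps of length proportional to $2^{-k/s'}$. It is therefore thin for the gauge $h^{1-s''}$ whenever $s'<s''<1$.

As in Eq. (8), let $\psi$ be a normalized positive combination of the functions $I\{x\in J\}\operatorname{dist}(x,Q(s'))^{s''-1}$ over all rational pairs $0<s'<s''<1$. Take $G_0=F$. By Lemma 1, $V_\rho$ contains $Q(s')\cap J$ for every rational $s'<4(1-\rho)$. Thus $\dim_HV_\rho\ge4(1-\rho)$. □

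If we ask only for some improvement on Kiefer's order, the answer resembles Le Cam's theorem [13] that superefficiency is confined to a null set.

**Theorem 3.** *Let Assumption 1 hold and let $V\subset J$. There is a scheme that satisfies Assumption 2 and $A_n=o_p(n^{-3/4})$ at each $v\in V$ if and only if $V$ is Lebesgue null.*

**Proof.** Given such a scheme and $v\in V$, apply Lemma 2 with $a_n=\varepsilon n^{-3/4}$. For every $\varepsilon>0$,
$$\liminf_n\sqrt n\,G((v,v+4n^{-1/2}])\ge\zeta/\varepsilon^2.$$
The c.d.f. of $G$ thus has no finite derivative at $v$, so $V$ is null.

Conversely, choose open sets $U_k$ with $V\subset U_k\subset J$ and length at most $2^{-k}$. Use Eq. (5) with $G_0=F$ and $\psi$ proportional to $1+\sum_kI\{x\in U_k\}$. For $v\in V$, the function $\omega(h)=\sup_{|x-v|\le h}1/\psi(x)$ is bounded and tends to zero with $h$. It is dominated by the gauge
$$w(h)=h+\sup_{u>0}\omega(u)\min\{1,h/u\}.$$
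Lemma 1 and Eq. (3) give $A_n=o_p(n^{-3/4})$. □

### 3.3. The remainder under adaptive sampling

By Theorem 3, a fixed scheme cannot guarantee a better order than $n^{-3/4}$ when $v$ is known only to lie in an interval. By Corollary 1, it cannot reach $n^{-1}$ even when $v$ is known. Adaptation removes both obstacles.

Suppose that $F$ has a density $f$ on the whole line. Fix a density $g_0$, a number $\eta\in(0,1)$ and a point $u_0\in J$. Given the past, draw $L_i$ from the density
$$g_i(x)=(1-\eta)g_0(x)+\frac{\eta\sqrt i}{\pi\,[1+i(x-u_{i-1})^2]}, \tag{10}$$
and set $W_i=f(L_i)/g_i(L_i)$. Define $F_i$, $v_i$, $D_i$ and $A_i$ as before. Let $u_i$ be the point of $\bar J$ nearest to $v_i$, with $u_i=\sup J$ if $v_i=\infty$.

**Theorem 4.** *Let Assumption 1 hold, let $v\in J$, and suppose that $f\le C_0g_0$ on $(-\infty,\sup J]$ for some $C_0$. Under the adaptive scheme (10), $\Delta_n(Kn^{-1/2})=O_p(n^{-1})$ for every $K\ge1$, and*
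$$A_n=O_p(n^{-1}),\qquad \sqrt n(v_n-v)\Rightarrow\frac{\sigma_\eta}{f(v)}N(0,1),$$
*where $\sigma_\eta^2=(1-\eta)^{-1}\int_{-\infty}^v(f/g_0)\,dF-\alpha^2$.*

The proof is in the Appendix. We do not claim that $n^{-1}$ is optimal among all adaptive schemes.

**Remark 2.** The CVaR estimator of [16] is $H_n(v_n)$, where $H_n(x)=x-(n\alpha)^{-1}\sum_{i\le n}(x-L_i)^+W_i$. Its remainder is
$$B_n=H_n(v_n)-H_n(v)=\frac1\alpha\int_v^{v_n}(\alpha-F_n(x))\,dx,$$
an integral of the type studied by Vervaat [17]. Under the conditions in Eq. (4), integration gives
$$\Big|B_n-\frac{f(v)D_n^2}{2\alpha}\Big|\le\frac{f(v)A_n^2/2+h\Delta_n(h)}\alpha\le\frac{2h\Delta_n(h)}\alpha .$$
For every scheme constructed above, $nB_n$ therefore converges in distribution to a positive multiple of a $\chi_1^2$ variable. The adaptive scheme thus brings the VaR remainder down to the exact order of the CVaR remainder.

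## Appendix

### A.1. Proof of Lemma 1

We treat $0\le t\le h$; the left side is handled in the same way. Let $h$ be small, and put
$$X_i(t)=W_iI\{v<L_i\le v+t\},\qquad Z_m=\sup_{0\le t\le h}\Big|\sum_{i\le m}(X_i(t)-\mathrm EX_i(t))\Big|.$$
With $b=C_0w(h)$, we have $X_i(h)\le b$. By Eq. (1), $\mathrm EX_i(h)^2\le b\bar fh$.

Let $\epsilon_i$ be independent random signs. Given the observations, the values of $\sum_i\epsilon_iX_i(t)$ are partial sums of independent symmetric variables, taken in the order of the $L_i$. Symmetrization and Lévy's maximal inequality [14] give, for $0<\theta\le1/(2b)$,
$$\begin{aligned}\mathrm Ee^{\theta Z_n}&\le\mathrm E\exp\Big\{2\theta\sup_t\Big|\sum_{i\le n}\epsilon_iX_i(t)\Big|\Big\}\le2\,\mathrm E\exp\Big\{2\theta\Big|\sum_{i\le n}\epsilon_iX_i(h)\Big|\Big\}\\&\le4\big(\mathrm E\cosh(2\theta X_1(h))\big)^n\le4\exp\{4\theta^2nb\bar fh\}.\end{aligned}$$
The last step uses $\cosh x\le1+x^2$ for $|x|\le1$.

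Since $Z_m$ is a submartingale, Doob's inequality with $\theta=M\varphi(h)/(8b\bar fh)$ yields
$$\Pr\Big\{\max_{m\le n}Z_m>Mn\varphi(h)\Big\}\le4\exp\Big\{-\frac{M^2nh^2}{16C_0\bar f}\Big\}. \tag{11}$$
This $\theta$ is admissible when $M\varphi(h)\le4\bar fh$, which holds for each $M$ once $h$ is small. Replacing $F(v+t)-F(v)$ by $f(v)t$ costs $O(h^2)=O(\varphi(h))$.

Taking $h=Kn^{-1/2}$ in Eq. (11) and using Eq. (3) proves the bound on $\Delta_n$ in probability. For the almost sure bound, take $n=2^{r+1}$ and $h=K\lambda_{2^r}$. For large $M$, the right side of Eq. (11) is summable in $r$. For large $r$ and $2^r\le m\le2^{r+1}$, we have $\lambda_m\le\lambda_{2^r}\le2\lambda_m$. The Borel–Cantelli lemma and Eq. (3) now give the bound.

Finally, $D_n=O_p(n^{-1/2})$, and $\limsup|D_n|/\lambda_n=\sqrt2\sigma/f(v)$ w.p.1 by the law of the iterated logarithm. Both bounds on $A_n$ follow from Eq. (4) with $K$ large. □

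### A.2. Proofs of Lemmas 2 and 3

The weights to the right of $v$ may have infinite variance, so a normal approximation is not available there. We use instead the standard change-of-measure method for lower bounds. The new measure is obtained by deleting observations.

#### A.2.1. Two propositions

**Proposition 1.** *Let $X_1,\dots,X_N$ be i.i.d. and nonnegative, with $\Pr\{X_1>0\}\le q<1$ and sum $S$. If $y>0$, $\Pr\{S\le y\}\ge1/2$ and $0<\delta\le1/16$, then*
$$\Pr\{S<(1-\delta)y\}\ge\frac{(1-q)^2}{64}\exp\Big\{-\frac{256\,\delta^2Nq}{1-q}\Big\}.$$

**Proof.** Let $\Gamma=\{S<(1-\delta)y\}$. Call a term large if it exceeds $\delta y$, and let $K$ be the number of large terms. At least one of the following two cases occurs.

*Case 1: $\Pr\{S\le y,K\ge1\}\ge1/4$.* On $\{K\ge1\}$, replace a uniformly chosen large term by zero. Let $\nu$ be the resulting subprobability law of the vector. Then $\nu(\Gamma)\ge1/4$.

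Put $p_1=\Pr\{X_1>\delta y\}$ and $p_0=\Pr\{X_1=0\}\ge1-q$. Summing over the replaced index gives
$$\nu(\Gamma)=\frac{p_1}{p_0}\sum_{i=1}^N\mathrm E\Big[\frac{I_\Gamma\, I\{X_i=0\}}{K+1}\Big]\le\frac{Np_1}{1-q}\,\mathrm E\Big[\frac{I_\Gamma}{K+1}\Big].$$
Because $K$ is binomial,
$$\mathrm E(K+1)^{-2}\le2\,\mathrm E\frac1{(K+1)(K+2)}\le\frac2{(Np_1)^2}.$$
The Cauchy–Schwarz inequality gives $\Pr(\Gamma)\ge(1-q)^2/32$.

*Case 2: $\Pr\{S\le y,K=0\}\ge1/4$.* Replace each term by zero independently with probability $\theta=16\delta$, and let $\nu$ be the resulting law.

Consider an original vector with $S\le y$ and $K=0$. If it lies in $\Gamma$, it stays there. Otherwise $S\ge y/2$, and the deleted amount has mean $\theta S$ and variance at most $\theta\delta yS$. By Chebyshev's inequality, this amount exceeds $\theta S/2>\delta y$ with probability at least $1/2$. Hence $\nu(\Gamma)\ge1/8$.

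Put $q'=\Pr\{X_1>0\}$. In each coordinate, the density of $\nu$ with respect to the original law is $1-\theta$ on $(0,\infty)$ and $1+\theta q'/(1-q')$ at zero. The joint density therefore has second moment
$$\Big(1+\frac{\theta^2q'}{1-q'}\Big)^N\le\exp\Big\{\frac{\theta^2Nq}{1-q}\Big\}.$$
The Cauchy–Schwarz inequality finishes the proof. □

Now fix the scheme and $v$. Put $\tau=G((v,\infty))\in(0,1)$ and $\kappa=\tau/64$. Choose $t_0>0$ such that $v+2t_0\in J$, $f\le2f(v)$ on $(v,v+2t_0]$, and $G((v,v+2t_0])\le\tau/4$.

For $0\le m<n$, call the first $m$ observations *old* and the next $n-m$ *new*. Let $\mathcal H$ be the $\sigma$-field that reveals all old observations, together with the indices, values and weights of the new observations with $L_i\le v$. Then $D_n$ is $\mathcal H$-measurable. By the *weight* in an interval we mean the sum of the $W_i$ whose $L_i$ lie in it.

**Proposition 2.** *Let Assumption 1 hold. For $0\le m<n$ and $a>0$, there is an event $\Gamma\in\mathcal H$ with $\Pr(\Gamma)\le22m/(\tau n)$ such that, on $\{1600a/\tau\le D_n\le t_0\}\setminus\Gamma$,*
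$$\Pr\{|A_n|>a\mid\mathcal H\}\ge2^{-9}\exp\Big\{-C_1\frac{na^2}{D_n^2}\,G((v+\kappa D_n,v+2D_n])\Big\}.$$
*The constant $C_1$ depends only on $\tau$.*

**Proof.** We work on the event $\{1600a/\tau\le D_n\le t_0\}$. Write $t=D_n$ and $s=nf(v)t$. For $u>0$, let $U(u)$ be the total weight in $(v,v+u]$. By Eq. (2),
$$v_n\le v+u\quad\text{if and only if}\quad U(u)\ge s. \tag{12}$$
By Eq. (1), an observation conditioned on $L>v$ puts expected weight at most $2f(v)d/\tau$ in a subinterval of $(v,v+2t_0]$ of length $d$.

Let $R=(v+t-2a,v+t+a]$. Let $\Gamma$ be the part of our event on which the old weight in $(v,v+2t]$ exceeds $s/4$ or the old weight in $R$ exceeds $sa/t$. To bound its probability, condition on all observations with $L_i\le v$, both old and new. This fixes $t$ and leaves the other observations i.i.d. with their law given $L>v$. Markov's inequality gives
$$\Pr(\Gamma)\le\frac{16m}{\tau n}+\frac{6m}{\tau n}.$$

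Next condition on $\mathcal H$, outside $\Gamma$. We may assume that $\Pr\{|A_n|>a\mid\mathcal H\}\le1/16$, since otherwise the claim holds. By Markov's inequality, each of the following events has conditional probability at most $1/8$:

- the new weight in $(v,v+\kappa t]$ exceeds $s/4$;
- the new weight in $R$ exceeds $48sa/(\tau t)$.

Write $U(t+a)=S+T$, where $S$ is the new weight in $(v+\kappa t,v+t+a]$. Put $\varepsilon=49a/(\tau t)\le1/32$.

If neither listed event occurs, then $T\le s/2$ and the total weight in $R$ is at most $\varepsilon s$. If also $|A_n|\le a$, then $U(t-2a)<s$ by Eq. (12). Therefore
$$\Pr\{T\le s/2,\ S\le(1+\varepsilon)s-T\mid\mathcal H\}\ge11/16. \tag{13}$$

Enlarge $\mathcal H$ to $\mathcal H'$ by revealing the new observations in $(v,v+\kappa t]$. Then $T$ and $y=(1+\varepsilon)s-T$ are $\mathcal H'$-measurable. A $[0,1]$-valued variable with mean at least $11/16$ is at least $1/2$ with probability at least $3/8$. So Eq. (13) shows that, with probability at least $3/8$ given $\mathcal H$,
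$$y\ge s/2\quad\text{and}\quad\Pr\{S\le y\mid\mathcal H'\}\ge1/2. \tag{14}$$

Given $\mathcal H'$, $S$ is a sum of at most $n$ i.i.d. nonnegative variables. Each is positive with probability at most
$$q=\frac4{3\tau}G((v+\kappa t,v+2t])\le\frac13.$$
When Eq. (14) holds, apply Proposition 1 with $\delta=2\varepsilon$. Since $(1-\delta)y\le y-\varepsilon s=s-T$, we get
$$\Pr\{U(t+a)<s\mid\mathcal H'\}\ge\frac1{144}\exp\{-384\,\delta^2nq\}.$$
By Eq. (12), $U(t+a)<s$ implies $A_n>a$. Averaging, and using $(3/8)/144>2^{-9}$, proves the claim. □

#### A.2.2. Proof of Lemma 2

Put $h=n^{-1/2}$. Since $0<\sigma<\infty$, the central limit theorem gives $\zeta_0>0$ such that $\Pr\{h\le D_n\le2h\}\ge\zeta_0$ for large $n$. As $a_n=o(h)$, Proposition 2 with $m=0$ applies on this event for large $n$. Thus
$$\Pr\{|A_n|>a_n\}\ge2^{-9}\zeta_0\exp\{-C_1(na_n)^2G((v+\kappa h,v+4h])\}.$$
Take $\zeta=\min\{2^{-9}\zeta_0/e,\,1/C_1\}$. If the left side is at most $\zeta$, the exponent is at most $-1$. This gives the asserted bound on the mass. □

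#### A.2.3. Proof of Lemma 3

We find many scales at which $G$ has little mass. We then show that, infinitely often, $D_n$ reaches such a scale and the remainder is large. Write $\xi_i=W_iI\{L_i\le v\}-\alpha$.

*Step 1: a deviation bound for the leading term.* There are $\zeta_1,C_2,\bar h>0$ such that, for $m\le n/2$ and $n^{-1/2}\le h\le\bar h$,
$$\Pr\Big\{\sum_{m<i\le n}\xi_i<-2f(v)nh\Big\}\ge\zeta_1e^{-C_2nh^2}. \tag{15}$$
To see this, apply Proposition 1 to the $N=n-m$ variables $\xi_i+\alpha$, with
$$q=1-\tau,\qquad y=N\alpha+\sigma\sqrt N,\qquad\delta y=\sigma\sqrt N+2f(v)nh.$$
Cantelli's inequality verifies the condition on $y$. Also $\delta\le2(\sigma+2f(v))h/\alpha$, which is at most $1/16$ if $\bar h$ is small.

*Step 2: choice of scales.* Let $\beta=1/(4C_2)$. For $k\ge2$, put
$$h_k=2^{-k},\qquad n_k=\lceil\beta4^k\log k\rceil,\qquad b_k=h_k/w(h_k).$$
Then $\lambda_{n_k}/h_k\to\beta^{-1/2}$. By Eq. (3), it suffices to prove for each fixed $M>0$ that, w.p.1, $|A_{n_k}|>M\varphi(h_k)$ infinitely often.

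By the law of the iterated logarithm, there is a constant $\Lambda>1$ such that $D_{n_k}\le\Lambda h_k$ eventually, w.p.1. Let
$$q_k=G((v+\kappa h_k,v+2\Lambda h_k]).$$
These intervals have bounded overlap, so $\sum_kq_k<\infty$. The sequence $b_k$ is nonincreasing, and $\sum_kb_k=\infty$ by hypothesis.

Call $k$ *light* if $8C_1M^2\beta q_k\le b_k$. For large light $k$,
$$C_1\frac{n_kM^2\varphi(h_k)^2}{h_k^2}\,q_k=C_1M^2n_kh_k^2\,\frac{q_k}{b_k}\le\frac14\log k. \tag{16}$$

For infinitely many $r$, at least half of the integers in $[2^r,2^{r+1})$ are light. Otherwise $\sum_kq_k$ would dominate a positive multiple of a tail of $\sum_r2^{r+1}b_{2^{r+1}}$, and this series diverges by Cauchy condensation.

Let $k_1$ be a light index, and let $k_{j+1}$ be the least light index that is at least $k_j+k_j^{1/4}$. The disjoint intervals $[k_j,k_j+k_j^{1/4})$ cover all light indices from $k_1$ on. So each large block $[2^r,2^{r+1})$ that is at least half light contains at least a constant times $2^{3r/4}$ of the $k_j$. From this count and from the spacing of the $k_j$, respectively,
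$$\sum_jk_j^{-1/2}=\infty,\qquad\sum_j\frac{n_{k_{j-1}}}{n_{k_j}}<\infty. \tag{17}$$

*Step 3: recurrence.* For large $j$, write $k=k_j$, $n=n_k$, $m=n_{k_{j-1}}$, $h=h_k$ and $a=M\varphi(h)$. Let $\Gamma_j$ be the exceptional event of Proposition 2, and put
$$\Gamma_j'=\Big\{\sum_{i\le m}\xi_i>f(v)nh\Big\},\qquad\Gamma_j''=\{D_n>\Lambda h\}.$$
Since $nh^2\ge1$, Chebyshev's inequality gives $\Pr(\Gamma_j')\le\sigma^2m/(f(v)^2n)$. By Eq. (17) and the choice of $\Lambda$, only finitely many of the events $\Gamma_j,\Gamma_j',\Gamma_j''$ occur, w.p.1.

The event
$$\Omega_j=\{|A_n|>a\}\cup\Gamma_j\cup\Gamma_j'\cup\Gamma_j''$$
is determined by the first $n$ observations. Condition on the first $m$. On $\Gamma_j'$, the event $\Omega_j$ is certain. Outside $\Gamma_j'$, Eq. (15) shows that $D_n>h$ with conditional probability at least $\zeta_1e^{-C_2}k^{-1/4}$.

Now condition further on $\mathcal H$, and suppose that $D_n>h$. On $\Gamma_j\cup\Gamma_j''$, the event $\Omega_j$ is again certain. Otherwise $h<D_n\le\Lambda h$, and Proposition 2 applies for large $j$ because $a=o(h)$. With Eq. (16), it gives $\Pr(\Omega_j\mid\mathcal H)\ge2^{-9}k^{-1/4}$. Altogether,
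$$\Pr\big(\Omega_j\mid(L_i,W_i)_{i\le n_{k_{j-1}}}\big)\ge2^{-9}\zeta_1e^{-C_2}k_j^{-1/2}.$$

By Lévy's conditional Borel–Cantelli lemma [8], adapted events occur infinitely often, w.p.1, when their conditional probabilities have infinite sum. By Eq. (17), this applies to the $\Omega_j$. Hence $|A_{n_{k_j}}|>M\varphi(h_{k_j})$ infinitely often, w.p.1. □

### A.3. Proof of Theorem 4

Below, $C$ denotes constants that may depend on $K$ but not on $i$ or $n$. For each $x\in J$, $M_n(x)=n(F_n(x)-F(x))$ is a martingale. Its increments are bounded uniformly in $x$, because $f/g_i\le C_0/(1-\eta)$ on $(-\infty,\sup J]$.

Let $t>0$. If $u_i>v+t$, then $v+t\in J$ and $M_i(v+t)<-it\inf_Jf$. If $u_i<v-t$, then $v-t\in J$ and $M_i(v-t)\ge it\inf_Jf$. Azuma's inequality therefore gives
$$\Pr\{|u_i-v|>t\}\le2e^{-it^2/C}.$$
Thus $u_i\to v$ w.p.1, and every moment of $Y_i=1+i(u_{i-1}-v)^2$ is bounded in $i$.

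It follows that, w.p.1, $g_i(x)\to(1-\eta)g_0(x)$ for all $x\ne v$. The $i$th increment of $M_n(v)$ has conditional variance $\int_{-\infty}^v(f/g_i)\,dF-\alpha^2$, which tends to $\sigma_\eta^2$ by bounded convergence. The central limit theorem for martingales with bounded increments [8] gives
$$\sqrt nD_n\Rightarrow\frac{\sigma_\eta}{f(v)}N(0,1). \tag{18}$$

Let $h=Kn^{-1/2}$, with $n$ large. For $i\le n$ and $|x-v|\le h$, the second term of Eq. (10) gives
$$\frac{f(x)}{g_i(x)}\le\frac{CY_i}{\sqrt i}.$$
Take $x<y$ in $[v-h,v+h]$ with $d=y-x\ge1/n$. For $r=2,4$, the conditional $r$th moment of $W_iI\{x<L_i\le y\}$ is
$$\int_x^y(f/g_i)^{r-1}dF\le Cd\,(Y_i/\sqrt i)^{r-1}.$$

Rosenthal's inequality for martingale differences $e_i$ [8, Theorem 2.12] states that
$$\mathrm E\Big(\sum_ie_i\Big)^4\le C\Big\{\mathrm E\Big(\sum_i\mathrm E[e_i^2\mid\text{past}]\Big)^2+\sum_i\mathrm Ee_i^4\Big\}.$$
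Consequently,
$$\mathrm E(M_n(y)-M_n(x))^4\le C\Big\{d^2\,\mathrm E\Big(\sum_{i\le n}\frac{Y_i}{\sqrt i}\Big)^2+d\sum_{i\le n}\frac{\mathrm EY_i^3}{i^{3/2}}\Big\}\le C(nd^2+d)\le Cnd^2. \tag{19}$$

For $l=0,\dots,l_*$, divide $[v-h,v+h]$ into $2^{l+1}$ cells of length $2^{-l}h$, where $1/n\le2^{-l_*}h<2/n$. By Eq. (19), the largest absolute increment of $M_n$ over a cell of level $l$ has $L^4$ norm at most
$$(2^{l+1}Cn4^{-l}h^2)^{1/4}\le C2^{-l/4}.$$
Each point of the finest grid is reached from $v$ by crossing at most one cell of each level. Hence the maximum of $|M_n(x)-M_n(v)|$ over that grid has bounded $L^4$ norm.

Since $F_n$ and $F$ are monotone, passing from the grid to the whole interval adds at most $2\bar f$. Replacing $n(F(v+t)-F(v))$ by $nf(v)t$ adds $O(nh^2)=O(1)$. Therefore $n\Delta_n(Kn^{-1/2})=O_p(1)$.

Eqs. (4) and (18) now give $A_n=O_p(n^{-1})$. The limit law of $v_n$ follows from Eqs. (2) and (18). □
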